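\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Mat}{\mathbb{M}}
\newcommand{\SPD}{\mathit{SPD}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\arsinh}{arsinh}

\title[Linear separation of geodesic balls in SPD manifolds]{Linear separation of geodesic balls via Fr\'echet maps and other feature maps: The exponential cost of large-dimensional SPD matrices}
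\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Euclidean $k$-means can recover clusters of manifold data only if the map that sends the data to $\R^\ell$ makes them linearly separable. We determine how large $\ell$ must be for one map to do this for all well-separated pairs of geodesic balls in the manifold $\SPD(n)$ of symmetric positive definite matrices with the affine-invariant metric. Suppose that the distance between the centers is at least $D$ times the sum of the radii. For every fixed $D>1$, the optimal dimension is $e^{\Theta(n)}$. For $2\le D\le c\sqrt n/\log^2 n$, it lies between $\exp(cn/D^2)$ and $\exp(Cn\log D/D^2)$. The lower bound holds for arbitrary maps, already on matrices of polynomially bounded condition number. In particular, the separation theorem of Shi, Charon, Mang, Labate and Azencott for Fr\'echet maps on Euclidean space has no analogue on $\SPD(n)$ with subexponentially many reference points. The upper bound is attained by explicit products of minors. The main new tool is a dimension-free Gaussian concentration inequality for functions that are stable under rank-one perturbations.
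\end{abstract}

\maketitle

\section{Introduction}

Covariance and correlation matrices are among the most common examples of data that live on a curved space. Clustering them intrinsically is slow, because each centroid update is an optimization problem on the manifold $\SPD(n)$ of $n\times n$ symmetric positive definite ({\bf SPD}) matrices. The usual remedy is to apply a feature map $F:\SPD(n)\to\R^\ell$ once and to run a Euclidean algorithm on the images. The matrix logarithm, finite-dimensional kernel approximations and trained encoders are all used in this way.

Shi, Charon, Mang, Labate and Azencott~\cite{shi} proposed to use the \emph{Fr\'echet map}
\[
F^p(Q)=\big(d(R_1,Q)^p,\dots,d(R_\ell,Q)^p\big)
\]
associated with reference points $R_1,\dots,R_\ell$. Since $k$-means cuts $\R^\ell$ along hyperplanes, they single out the linear separability of the images of clusters as the key question. They settle it for balls in $\R^m$: with $m$ affinely independent reference points, $F^2$ makes any two disjoint balls linearly separable, provided that both lie on the same side of the hyperplane through the reference points~\cite[Theorem~2]{shi}. They ask whether a similar picture holds on manifolds, and on $\SPD(n)$ in particular.

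We answer this question for large $n$, and for all feature maps at once. Although $\SPD(n)$ has dimension $m=n(n+1)/2$, the number of features needed to separate its balls is exponential in $n$. This remains true if we only ask to separate balls whose distance is a thousand times their radius. Curvature alone does not account for this. In $m$-dimensional hyperbolic space the Klein model maps balls to convex sets, so $m$ features separate all disjoint closed balls.

\subsection{Contributions}

Let $\ell(n,D)$ be the least dimension of a feature map that linearly separates any two balls of $\SPD(n)$ whose centers are at distance at least $D$ times the sum of their radii. Throughout, $c$ and $C$ denote positive absolute constants.
\begin{itemize}
\item We prove that
\begin{equation}\label{eq:main}
c\,\frac{n}{D^2}\ \le\ \log \ell(n,D)\ \le\ C\,\frac{n\log D}{D^2}
\qquad\text{for } 2\le D\le \frac{c\sqrt n}{\log^2 n},
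\end{equation}
and that $\log\ell(n,D)$ is of order $n$ for every fixed $D>1$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}).
\item The lower bound assumes no regularity or symmetry of the map. It yields well-separated data that intrinsic $2$-means clusters correctly, while the correct partition has the largest possible $2$-means cost in feature space (Corollary~\ref{cor:kmeans}).
\item The upper bound comes from a single explicit map, which works on the whole manifold and for all radii.
\item We show that a $\Lambda$-Lipschitz function of a Gaussian matrix that changes by at most $1$ under rank-one perturbations has fluctuations of order at most $\log\Lambda$, whatever the size of the matrix (Theorem~\ref{thm:conc}).
\end{itemize}
Thus {\bf exponentially many features are necessary and sufficient at any fixed separation}, and {\bf polynomially many suffice only when the separation reaches $\sqrt n$}, up to logarithmic factors.

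\subsection{Limitations}

\begin{itemize}
\item The two sides of~\eqref{eq:main} differ by a factor $\log D$. We also do not decide whether some finite-dimensional map separates all pairs of disjoint balls.
\item The results are asymptotic and concern the worst case. The constants are not optimized, and they give no information at the matrix sizes used in the experiments of~\cite{shi}.
\item As in~\cite[Theorem~2]{shi}, the map is chosen before the two balls. It may depend on the whole pool of matrices from which the clusters are drawn. If the two balls are known in advance, one reference point at a center separates them.
\end{itemize}

\subsection{Related Work}

The log-Euclidean framework~\cite{arsigny} is the standard way to flatten $\SPD(n)$. Known obstructions to flattening concern the values of the distance. For example, geodesic Gaussian and Mat\'ern kernels can fail to be positive definite~\cite{feragen,li}. Such results do not restrict linear separability, as the example of hyperbolic space shows. We know of no earlier superpolynomial lower bound for $\ell(n,D)$.

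Lower bounds on the dimension of linear classifiers are studied under the name of sign-rank~\cite{bendavid,forster,razborov}. From that literature we take Forster's normalization~\cite{forster}, and the idea of combining it with a signed measure of small spectral norm~\cite{razborov}. The new difficulty is that a hyperplane is constrained here only on two balls, which carry a negligible part of the measure used for the normalization. The closest problem studied there is to test the rank of a difference of two matrices. G\"o\"os, Harms, Imbach and Sokolov~\cite{goos} bound its sign-rank from above by expanding determinants into minors, and our upper bound also uses minors. Sherstov and Storozhenko~\cite{sherstov} determine its bounded-error communication cost over finite fields.

Stability under low-rank perturbations is a known source of concentration in random matrix theory~\cite{bordenave,guntuboyina}. It is used there through the bounded differences inequality, which gives fluctuations of order $\sqrt n$. Our improvement uses the second moment computation for spiked matrix models~\cite{montanari,perry}. The bound on the theta function in Section~\ref{s:upper} is standard in the study of discrete Gaussians; see~\cite{banaszczyk}.

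\subsection{Layout}

Section~\ref{s:background} defines separating maps and recalls Forster's normalization. The main results are stated in Section~\ref{s:results}. Sections~\ref{s:lowrank} and~\ref{s:tools} prepare the lower bound, which is proved in Section~\ref{s:lower}. The upper bound is proved in Section~\ref{s:upper}. Section~\ref{s:conclusion} lists open questions. Three auxiliary proofs are given in the appendices.

\section{Background and general framework}\label{s:background}

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. For matrices these are the Frobenius ones. Geodesic balls are closed and have positive radius.

\subsection{Separating maps}

\begin{definition}
Let $(\mathcal M,d)$ be a metric space and $D>1$. The balls $B_1=B(x_1,\rho_1)$ and $B_2=B(x_2,\rho_2)$ are \emph{$D$-separated} if
\[
d(x_1,x_2)\ge D(\rho_1+\rho_2).
\]
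A map $F:\mathcal M\to\R^\ell$ is \emph{$D$-separating} if, for every such pair, some affine function is positive on $F(B_1)$ and negative on $F(B_2)$.
\end{definition}

The ratio $d(x_1,x_2)/(\rho_1+\rho_2)$ is the normalized distance that measures the difficulty of the benchmarks in~\cite{shi}. The assignment step of Lloyd's algorithm separates any two clusters by a hyperplane. So if the convex hulls of two classes meet in feature space, no pair of centroids puts every point strictly closer to the centroid of its own class.

\subsection{Radial isotropic position}

Applying an invertible linear map to a family of vectors, and multiplying each vector by a positive number, does not change the sign patterns that linear forms take on the family. This freedom allows the following normalization, due to Forster~\cite{forster} for equal weights and to Barthe~\cite{barthe} for general weights.

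\begin{lemma}\label{lem:forster}
Let $z_1,\dots,z_N\in\R^L$ be such that any $L$ of them are linearly independent. Let $p_1,\dots,p_N\in(0,1/L)$ have sum $1$. Then there is $A\in GL(L)$ such that the unit vectors $u_i=Az_i/|Az_i|$ satisfy
\begin{equation}\label{eq:iso}
\sum_i p_i\,u_iu_i^\T=\frac1L\,\Id .
\end{equation}
\end{lemma}

\section{SPD matrices}

\subsection{The manifold $\SPD(n)$ and the main results}\label{s:results}

Let $n\ge2$. For $P,Q\in\SPD(n)$, let $\lambda(P,Q)\in\R^n$ be the vector of logarithms of the eigenvalues of $P^{-1}Q$. The affine-invariant distance is
\[
d(P,Q)=|\lambda(P,Q)|.
\]
We denote by $\ell(n,D)$ the least $\ell$ for which there is a $D$-separating map $\SPD(n)\to\R^\ell$. The lower bound takes the form of a Radon-type theorem.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $1<D\le c\sqrt n/\log^2 n$. Then there is a finite set $\mathcal D_n\subset \SPD(n)$, consisting of matrices of determinant $1$ and condition number at most $n^{52}$, such that for every map
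\[
F:\mathcal D_n\to\R^\ell,\qquad \ell\le\exp(cn/D^2),
\]
there are $D$-separated balls $B_1,B_2$ of equal radius with
\[
\conv F(B_1\cap\mathcal D_n)\ \cap\ \conv F(B_2\cap \mathcal D_n)\neq\emptyset .
\]
In particular, $\ell(n,D)>\exp(cn/D^2)$.
\end{theorem}

\begin{theorem}\label{thm:upper}
For every $D>1$ there is a map $F:\SPD(n)\to\R^\ell$, whose coordinates $Q\mapsto F_i(Q)$ are products of minors of $Q$ and of $Q^{-1}$, with the following property. For every $P\in\SPD(n)$ and $\rho>0$, a hyperplane strictly separates $F(B(P,\rho))$ from $F(\{Q: d(P,Q)\ge D\rho\})$. In particular, $F$ is $D$-separating. Its dimension satisfies
\[
\log\ell\le \frac{Cn}{D-1}\quad\text{if } 1<D\le2,
\qquad
\log\ell\le \frac{Cn\log D}{D^2}\quad\text{if } 2\le D\le\sqrt n .
\]
\end{theorem}

Theorem~\ref{thm:lower} with $D=2$ shows that, for large $n$, a Fr\'echet map that separates all disjoint balls needs more than $e^{cn/4}$ reference points. This holds for every $p$ and every placement of the points. The consequence for $k$-means is as follows. The cost of a partition is the weighted sum of the squared distances from the points to the means of their clusters.

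\begin{corollary}\label{cor:kmeans}
Let $n,D,F$ be as in Theorem~\ref{thm:lower}, with $D\ge4$. There is a weighted data set in $\mathcal D_n$, made of two classes of equal weight contained in $D$-separated balls, such that:
\begin{enumerate}
\item the partition into the two classes is the unique minimizer of the intrinsic $2$-means cost;
\item after $F$ is applied, the two classes have the same mean, and this partition maximizes the Euclidean $2$-means cost.
\end{enumerate}
\end{corollary}

\begin{proof}
A common point of the two convex hulls gives probability measures $\mu_j$ on $B_j\cap\mathcal D_n$ under which $F$ has the same mean. Take the data set $(\mu_1+\mu_2)/2$. The Euclidean cost of a partition is the total variance minus the variance of the cluster means. This proves (2).

Write $B_j=B(P_j,\rho)$, so that $d(P_1,P_2)\ge8\rho$. The optimal intrinsic cost is at most $\rho^2$. Hence each $P_j$ is within $(1+\sqrt2)\rho$ of an optimal centroid, for otherwise class $j$ alone would cost more than $\rho^2$. A point of $B_j$ is then within $(2+\sqrt2)\rho<4\rho$ of that centroid, and at distance more than $4\rho$ from the other one. This proves (1).
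\end{proof}

\begin{remark}
Nonlinear decision boundaries of moderate degree do not help. The monomials of degree at most $a$ in the coordinates of $F$ form a feature map of dimension at most $(\ell+1)^a$. Separating all $D$-separated balls by polynomials in $F$ therefore requires $a\log(\ell+1)>cn/D^2$. For the log-Euclidean map and fixed $D$, the degree must be at least of order $n/\log n$.
\end{remark}

\subsection{Low-rank perturbations inside geodesic balls}\label{s:lowrank}

Put $s=\lfloor n/2\rfloor$. In the proof of the lower bound, $s$ is assumed to exceed a sufficiently large absolute constant. Let $\Mat=\R^{s\times s}$, let $\gamma$ be the standard Gaussian measure on $\Mat$, and set
\[
\varepsilon=s^{-11},\qquad t=s^{12},\qquad \Lambda=s^{13}.
\]
Define $\iota:\Mat\to\SPD(n)$ by
\[
\iota(X)=g_Xg_X^\T\oplus\Id_{n-2s},\qquad
g_X=\begin{pmatrix}\Id&tX\\0&\Id\end{pmatrix}.
\]
We equip $\Mat$ with the translation-invariant metric
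\[
\delta(X,Y)=\min_{Z\in\Mat}\big\{\rank Z+\Lambda\,|X-Y-Z|\big\},
\]
which is a numerical rank of $X-Y$. Clearly $\delta(X,Y)\le\min\{\rank(X-Y),\Lambda|X-Y|\}$.

\begin{lemma}\label{lem:geom}
Let $|X|,|Y|\le3s$, and let $r$ be an integer with $1\le r\le s/4$.
\begin{enumerate}
\item The matrix $\iota(X)$ has determinant $1$ and condition number at most $n^{52}$.
\item We have $d(\iota(X),\iota(X+\varepsilon\Id))\ge\sqrt{8s}\,\log s$.
\item If $\delta(X,Y)\le4r$, then $d(\iota(X),\iota(Y))\le28\sqrt{8r}\,\log s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $g_X^{-1}g_Y=g_{Y-X}$, the matrix $\iota(X)^{-1}\iota(Y)$ is similar to $\iota(Y-X)$. Let $\sigma_1\ge\dots\ge\sigma_s$ be the singular values of $Y-X$. The singular value decomposition splits $g_{Y-X}g_{Y-X}^\T$ into $2\times2$ blocks of determinant $1$ and trace $2+t^2\sigma_i^2$. Their eigenvalues are $\exp(\pm2\arsinh(t\sigma_i/2))$, so
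\[
d(\iota(X),\iota(Y))^2=8\sum_{i=1}^s\arsinh^2(t\sigma_i/2).
\]
We use $\log x\le\arsinh(x/2)\le\min\{x/2,\log(1+x)\}$. Applied to the pair $0,X$, the computation bounds the condition number of $\iota(X)$ by $(1+3s^{13})^4\le n^{52}$, which gives (1). Part (2) follows from $t\varepsilon=s$.

In (3), $Y-X$ is within $4r/\Lambda\le1/t$ of a matrix of rank at most $4r$. Hence $\sum_{i>4r}\sigma_i^2\le t^{-2}$. Also $\sigma_1\le6s$. The squared distance is therefore at most $32r\log^2(1+6s^{13})+2\le32r(14\log s)^2$.
\end{proof}

Thus a large perturbation of low rank is short in $\SPD(n)$, while the tiny full-rank perturbation $\varepsilon\Id$ is long.

\subsection{Properties of low-rank perturbations}\label{s:tools}

We need two facts about $\delta$-balls. The first is that, after normalization, the features of a typical ball of radius about $\log\ell$ span the whole feature space. The second is that averages over such balls can barely detect a translation by $\varepsilon\Id$. The first fact rests on a concentration inequality, in which the matrix size and $\Lambda$ are arbitrary.

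\begin{theorem}\label{thm:conc}
Let $\Lambda\ge e$, and let $f$ be a real function on the real matrices of a given size such that
\begin{equation}\label{eq:adm}
|f(X)-f(Y)|\le\min\{\rank(X-Y),\ \Lambda|X-Y|\}\qquad\text{for all }X,Y.
\end{equation}
If $G$ has independent standard Gaussian entries, then
\[
\E\exp\big(a(f(G)-\E f(G))\big)\le\exp(200\,a^2\log^2\Lambda)\qquad\text{for all }a\in\R.
\]
\end{theorem}

The proof is in Appendix~\ref{app:conc}. Let $\Omega=\{X\in\Mat:|X|<2s\}$. By Markov's inequality, $\gamma(\Omega)\ge3/4$.

\begin{proposition}\label{prop:span}
There is an absolute constant $C_1\ge1$ with the following property. Let $\Omega_1,\dots,\Omega_N$ be a partition of $\Omega$ into nonempty Borel sets, and put $p_i=\gamma(\Omega_i)/\gamma(\Omega)$. Let $u_1,\dots,u_N\in\R^L$ be unit vectors satisfying~\eqref{eq:iso}, and set
\[
h=C_1(\log L+\log^4s).
\]
Then there is a Borel set $\mathcal G\subset\Omega$ with $\gamma(\mathcal G)\ge2/3$ such that, for every $X\in\mathcal G$ and every unit vector $v\in\R^L$, some index $i$ satisfies
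\[
\delta(X,\Omega_i)<h\qquad\text{and}\qquad|\langle u_i,v\rangle|>s^{-h}.
\]
\end{proposition}

It is essential that $v$ may depend on $X$. The proof is in Appendix~\ref{app:span}. The second fact is proved in Appendix~\ref{app:smooth}.

\begin{proposition}\label{prop:smooth}
For every integer $1\le r\le s$ there are random matrices $W,W'\in\Mat$, both of rank at most $3r$ and norm at most $2s^{-3}$, such that
\[
\big|\E e^{\mathrm i\langle\Theta,W\rangle}-\E e^{\mathrm i\langle\Theta,\,\varepsilon\Id+W'\rangle}\big|\le6s^{-r}
\qquad\text{for all }\Theta\in\Mat.
\]
\end{proposition}

\subsection{The lower bound}\label{s:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set
\[
L=\ell+1,\qquad r=\Big\lfloor\frac{s}{3600D^2}\Big\rfloor,\qquad \rho=30\sqrt{8r}\,\log s,
\]
and let $h$ be as in Proposition~\ref{prop:span}. The hypotheses give $\log^4n\le c^2n/D^2$ and $\log L\le cn/D^2+\log2$. If $c$ is small enough, then $s$ is large, $r\ge s/(7200D^2)$, and $r\ge2h$. In particular, $L\le e^h\le e^s$.

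Intersecting $\Omega$ with a fine grid of half-open cubes, we partition it into finitely many cells $\Omega_i$ such that $0<p_i<e^{-s}$ and $\iota(\Omega_i)$ has diameter at most $1$. Choose $Q_i\in\iota(\Omega_i)$ and let $\mathcal D_n=\{Q_i\}$. This set does not depend on $F$, and Lemma~\ref{lem:geom}(1) applies to it. Suppose that the conclusion fails for some $F$.

\smallskip
$\bullet$ \textbf{Normalization.} Put $z_i=(F(Q_i),1)\in\R^L$. For every pair of $D$-separated balls $B_1,B_2$ of radius $\rho$, some linear form is positive on the $z_i$ with $Q_i\in B_1$ and negative on those with $Q_i\in B_2$. Only finitely many pairs of index sets occur. The property therefore survives a small perturbation that puts the $z_i$ in general position. Lemma~\ref{lem:forster} now gives unit vectors $u_i$ that satisfy~\eqref{eq:iso} and have the same separation property. Let $\mathcal G$ be given by Proposition~\ref{prop:span}.

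\smallskip
$\bullet$ \textbf{A vector deep inside each local cone.} For $X\in\mathcal G$, let $I(X)=\{i:\delta(X,\Omega_i)<h\}$. The vectors $u_i$, $i\in I(X)$, span $\R^L$. Among them choose a basis $u_{i_1},\dots,u_{i_L}$ of largest absolute determinant, breaking ties by a fixed rule, and set
\[
w(X)=\frac1L\sum_{j=1}^Lu_{i_j}.
\]
Set $w=0$ outside $\mathcal G$. Then $w$ is Borel and $|w|\le1$. By Cramer's rule, each $u_i$ with $i\in I(X)$ has coordinates in $[-1,1]$ in this basis. So $\sum_j|\langle u_{i_j},v\rangle|>s^{-h}$ for every unit vector $v$. It follows that, for $X\in\mathcal G$ and $|v|=1$,
\begin{equation}\label{eq:deep}
\langle u_i,v\rangle\ge0\ \text{ for all }i\in I(X)
\quad\Longrightarrow\quad
\langle w(X),v\rangle\ge s^{-h}/L .
\end{equation}
With $W,W'$ from Proposition~\ref{prop:smooth}, define
\[
\Delta(S)=\E\,w(S+W)-\E\,w(S+\varepsilon\Id+W'),\qquad S\in\Mat .
\]

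\smallskip
$\bullet$ \textbf{Separation makes $\Delta$ large.} We claim that for every $S\in\Mat$,
\begin{equation}\label{eq:large}
|\Delta(S)|\ge\frac{s^{-h}}L\,\Prob(S+W\in\mathcal G).
\end{equation}
We may assume $|S|\le2s+1$, since otherwise the right side vanishes. Let
\[
B_1=B(\iota(S),\rho),\qquad B_2=B(\iota(S+\varepsilon\Id),\rho).
\]
By Lemma~\ref{lem:geom}(2), the distance between the centers is at least $2\rho\sqrt{s/r}/60\ge2D\rho$. So there is a unit vector $v$ with $\langle u_i,v\rangle>0$ when $Q_i\in B_1$, and $\langle u_i,v\rangle<0$ when $Q_i\in B_2$.

If $S+W\in\mathcal G$ and $i\in I(S+W)$, then $\delta(S,\Omega_i)<3r+h\le4r$. Lemma~\ref{lem:geom}(3) gives $d(\iota(S),Q_i)\le28\sqrt{8r}\log s+1\le\rho$, so $Q_i\in B_1$. Thus~\eqref{eq:deep} applies whenever $S+W\in\mathcal G$. The same argument for $B_2$ gives $\langle w(S+\varepsilon\Id+W'),v\rangle\le0$. Pairing $\Delta(S)$ with $v$ proves~\eqref{eq:large}.

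\smallskip
$\bullet$ \textbf{On average, $\Delta$ is small.} We have $\Delta(S)=\int w(S+Z)\,d\nu(Z)$, where $\nu$ is the law of $W$ minus the law of $\varepsilon\Id+W'$. The signed measure $\nu$ is supported in $\{|Z|\le3s^{-3}\}$, and its Fourier transform is bounded by $6s^{-r}$. Fix $X\in\Mat$. Apply Plancherel's theorem to the restriction of $w$ to the Euclidean ball of radius $s^{-1}+3s^{-3}$ about $X$. This gives
\[
\int_{|S-X|\le1/s}|\Delta(S)|^2\,dS\le36s^{-2r}\operatorname{vol}\{S:|S|\le s^{-1}+3s^{-3}\}.
\]
Let $U$ be uniform in $\{|U|\le1/s\}$. The ratio of the volumes of the two balls is $(1+3s^{-2})^{s^2}\le e^3$. Hence
\[
\E|\Delta(X+U)|\le 6e^{3/2}s^{-r}\le27s^{-r}\qquad\text{for every }X.
\]

Now take $G\sim\gamma$, with $G,U,W$ independent. A translation by $Z$ changes $\gamma$ by at most $|Z|/2$ in total variation. So $\Prob(G+U+W\in\mathcal G)\ge2/3-1/s\ge1/2$. Averaging~\eqref{eq:large} over $S=G+U$ gives
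\[
\frac{s^{-h}}{2L}\le27s^{-r}.
\]
Since $r\ge2h$ and $L\le e^h$, this implies $(s/e)^h\le54$, which is false for large $s$.
\end{proof}

\subsection{An explicit separating map}\label{s:upper}

Fix $D>1$ and put
\[
b=\frac{2\sqrt n}{D-1},\qquad R=2b+4 .
\]
The coordinates of $F(Q)$ are all the products
\begin{equation}\label{eq:features}
\prod_{1\le j\le R}M_j(Q)\,M_j'(Q^{-1}),
\end{equation}
where $M_j$ and $M_j'$ range over the minors of order at most $R^2/j^2$. The minor of order $0$ is $1$.

\begin{lemma}\label{lem:laurent}
Let $\kappa(\lambda)$ be a symmetric function of $\lambda\in\R^n$ that is a linear combination of the functions $e^{\langle\mu,\lambda\rangle}$ with $\mu\in\Z^n$ and $|\mu|\le R$. Then, for each $P$, the function $Q\mapsto\kappa(\lambda(P,Q))$ is a linear function of $F(Q)$.
\end{lemma}

\begin{proof}
Let $\mu_1\ge\dots\ge\mu_n$ be integers with $|\mu|\le R$. For $j\ge1$ put $a_j=\#\{i:\mu_i\ge j\}$ and $a_j'=\#\{i:\mu_i\le-j\}$. Both are at most $R^2/j^2$. With $e_a$ denoting the elementary symmetric polynomials, set
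\[
E_\mu(\lambda)=\prod_{1\le j\le R}e_{a_j}(e^{\lambda_1},\dots,e^{\lambda_n})\,e_{a'_j}(e^{-\lambda_1},\dots,e^{-\lambda_n}).
\]
Each exponent vector of $E_\mu$ is a sum of one exponent vector from each factor. When all the summands are arranged in decreasing order, the sum is $\mu$. So $\mu$ is the lexicographically largest exponent. By the rearrangement inequality, applied to each pair of summands, every exponent has norm at most $|\mu|$. Subtracting leading terms repeatedly, we can therefore write $\kappa$ as a combination of the $E_\mu$ with $|\mu|\le R$.

At $\lambda=\lambda(P,Q)$, the factors of $E_\mu$ equal $\Tr(\wedge^{a_j}P^{-1}\cdot\wedge^{a_j}Q)$ and $\Tr(\wedge^{a'_j}Q^{-1}\cdot\wedge^{a'_j}P)$. These are linear in the minors of order $a_j$ of $Q$ and of order $a_j'$ of $Q^{-1}$, respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $\rho>0$ and put $\tau=\rho/b$. We construct a function $\kappa$ as in Lemma~\ref{lem:laurent} by truncating a product of theta functions.

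\smallskip
$\bullet$ \textbf{One variable.} For $x\in\R$, let
\[
\psi(x)=\frac{\sum_{j\in\Z}e^{-\tau j^2/2+jx}}{\sum_{j\in\Z}e^{-\tau j^2/2}}
=e^{x^2/(2\tau)}\,\frac{\vartheta(x/\tau)}{\vartheta(0)},
\qquad \vartheta(x)=\sum_{j\in\Z}e^{-\tau(j-x)^2/2}.
\]
The function $\vartheta$ is $1$-periodic and has positive Fourier coefficients, so it is largest at the integers. Hence, for $x\in\R$ and $z\in\Z$,
\begin{equation}\label{eq:theta}
\psi(x)\le e^{x^2/(2\tau)},\qquad \psi(\tau z)=e^{\tau z^2/2},\qquad(\log\psi)'(\tau z)=z .
\end{equation}
Put $y(x)=e^x+e^{-x}-2$. Jacobi's triple product identity gives
\[
\psi(x)=\prod_{j\ge1}\Big(1+\frac{y(x)}{4\cosh^2((2j-1)\tau/4)}\Big)=\sum_{a\ge0}c_a\,y(x)^a,\qquad c_a>0 .
\]
For fixed $x$, the numbers $c_ay(x)^a/\psi(x)$ are thus the distribution of a sum $\omega$ of independent Bernoulli variables. Its mean is $(\log\psi)'(x)\tanh(x/2)$, because $y/y'=\tanh(x/2)$. Its variance is at most its mean. For $x=\tau z$ with $z\ge0$ an integer, \eqref{eq:theta} gives
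\begin{equation}\label{eq:omega}
\E\omega^2\le \E\omega\,(1+\E\omega)\le2z^2\tanh(\tau z/2).
\end{equation}

\smallskip
$\bullet$ \textbf{Separation.} Define
\[
\kappa(\lambda)=\sum_{a\in\Z_{\ge0}^n,\ |a|\le R}\ \prod_{i=1}^nc_{a_i}\,y(\lambda_i)^{a_i}.
\]
This function satisfies the hypothesis of Lemma~\ref{lem:laurent}. It depends only on the $|\lambda_i|$ and is nondecreasing in each of them. If $|\lambda|\le\rho$, then $\kappa(\lambda)\le\prod_i\psi(\lambda_i)\le e^{\tau b^2/2}$.

Suppose that $|\lambda|\ge D\rho$, and put $z_i=\lfloor|\lambda_i|/\tau\rfloor$. Then $|z|\ge Db-\sqrt n\ge b+1$. Lowering positive coordinates of $z$ one unit at a time, we can arrange that $b+1\le|z|\le b+2$. Let $\omega=(\omega_1,\dots,\omega_n)$ have independent coordinates, distributed as above with $x=\tau z_i$. Put $\sigma=\tau|z|/2$. By~\eqref{eq:omega} and Markov's inequality,
\[
\Prob(|\omega|>R)\le\frac{2|z|^2\tanh\sigma}{R^2}\le\frac12\tanh\sigma .
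\]
Since $|z|^2-b^2\ge|z|$, we obtain
\[
\kappa(\lambda)\ge\kappa(\tau z)=e^{\tau|z|^2/2}\,\Prob(|\omega|\le R)\ge e^{\tau b^2/2}\,e^\sigma\big(1-\tfrac12\tanh\sigma\big).
\]
The function $e^\sigma(1-\frac12\tanh\sigma)$ equals $1$ at $0$ and is strictly increasing, and here $\sigma\ge\tau/2$. Therefore
\[
\inf_{|\lambda|\ge D\rho}\kappa(\lambda)>\sup_{|\lambda|\le\rho}\kappa(\lambda),
\]
and Lemma~\ref{lem:laurent} provides the hyperplane. If $B(P_1,\rho_1)$ and $B(P_2,\rho_2)$ are $D$-separated, every point of the second ball is at distance at least $D\rho_1$ from $P_1$. So $F$ is $D$-separating.

\smallskip
$\bullet$ \textbf{Dimension.} Let $H(x)=x\log(en/x)$ for $0<x\le n$, and $H(x)=n$ for $x\ge n$. This function is nondecreasing, and $\sum_{a\le x}\binom na\le e^{H(x)}$. Counting the products~\eqref{eq:features} gives
\[
\log\ell\le4\sum_{j\ge1}H(R^2/j^2)\le4\int_0^\infty H(R^2/x^2)\,dx=16R\sqrt n .
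\]
We have $R\le8\sqrt n/(D-1)$ for $D\le2$, and $R\le12\sqrt n/D$ for $2\le D\le\sqrt n$. This proves the stated bounds when $D\le12$. For $12\le D\le\sqrt n$ we have $R^2\le n$, and
\[
\sum_{j\ge1}H(R^2/j^2)=\sum_{j\ge1}\frac{R^2}{j^2}\Big(\log\frac{en}{R^2}+2\log j\Big)\le C\,H(R^2)\le C\,H(144n/D^2).
\]
Since $H(144n/D^2)\le288\,n\log D/D^2$, the proof is complete.
\end{proof}

\begin{remark}
For a prescribed radius $\rho$, the construction can be written with reference points. The kernel $K(P,Q)=\kappa(\lambda(P,Q))$ is affine-invariant, and the functions $K(P,\cdot)$ span a space of dimension at most $\ell$. Choose points $R_i$ such that the $K(R_i,\cdot)$ form a basis of it. Then $Q\mapsto(K(R_i,Q))_i$ is a Fr\'echet map with $K$ in place of $d^p$, and it separates all $D$-separated balls of radius $\rho$.
\end{remark}

\section{Conclusion and future perspectives}\label{s:conclusion}

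In Euclidean and hyperbolic spaces, linear separation of balls needs no more features than the dimension. In $\SPD(n)$ it needs $\exp(n/D^2)$ features, up to constants and a factor $\log D$ in the exponent. A method that embeds the data in polynomial dimension and then clusters by hyperplanes can therefore have a worst-case guarantee at fixed separation only if the embedding adapts to the clusters. This supports the choice made in~\cite{shi} to place the reference points using a preliminary clustering.

Three questions remain open.
\begin{itemize}
\item Is the factor $\log D$ in~\eqref{eq:main} necessary?
\item For fixed $n\ge2$, does $\ell(n,D)$ tend to infinity as $D\to1$?
\item Can the classes in Corollary~\ref{cor:kmeans} be chosen so that every hyperplane misclassifies a constant fraction of the weight? This is related to lower bounds for approximate sign-rank~\cite{bindua}.
\end{itemize}

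\appendix

\section{Proof of Theorem~\ref{thm:conc}}\label{app:conc}

Let $\mathcal F$ be the class of functions satisfying~\eqref{eq:adm}. Its members are bounded and Lipschitz. If $f\in\mathcal F$ and $0\le\sigma\le1$, then $f(X_0+\sigma\,\cdot)\in\mathcal F$ for every $X_0$. Put
\[
B=\sup_{f\in\mathcal F}\big|\E[f(G)G]\big| .
\]
Gaussian integration by parts shows that $B\le\Lambda<\infty$. We first bound the fluctuations in terms of $B$, and then bound $B$ in terms of the fluctuations.

\smallskip
$\bullet$ \textbf{From $B$ to concentration.} For $f\in\mathcal F$ and $0<u\le1$, let $f_u(X)=\E f(X+\sqrt u\,G)$. Then $\nabla f_u(X)=u^{-1/2}\E[f(X+\sqrt uG)G]$, and so
\[
|\nabla f_u|\le\min\{\Lambda,\,B/\sqrt u\}.
\]
Let $(\beta_u)$ be a standard Brownian motion in the space of matrices. By It\^o's formula,
\[
f(\beta_1)-\E f(G)=\int_0^1\langle\nabla f_{1-u}(\beta_u),d\beta_u\rangle .
\]
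The quadratic variation of this martingale is at most
\[
\int_0^{\Lambda^{-2}}\Lambda^2\,du+\int_{\Lambda^{-2}}^1\frac{B^2}{u}\,du=1+2B^2\log\Lambda=:V .
\]
Hence every $f\in\mathcal F$ satisfies
\begin{equation}\label{eq:V}
\operatorname{Var}f(G)\le V,\qquad \E e^{a(f(G)-\E f(G))}\le e^{a^2V/2}.
\end{equation}

\smallskip
$\bullet$ \textbf{From concentration to $B$.} Let $|\Theta|=1$, with singular value decomposition $\Theta=\sum_i\theta_ix_iy_i^\T$. Let $0<\eta\le1/2$, and let $\epsilon_i$ be independent uniform signs, independent of $G$. The matrix
\[
Z=\eta\Big(\sum_i\sqrt{\theta_i}\,\epsilon_ix_i\Big)\Big(\sum_i\sqrt{\theta_i}\,\epsilon_iy_i\Big)^\T
\]
has rank one and mean $\eta\Theta$. The law of $G+Z$ has density $\chi(X)=\E_Z\exp(\langle Z,X\rangle-|Z|^2/2)$ with respect to the law of $G$. We have $\E\chi(G)=1$ and $\E[\chi(G)G]=\eta\Theta$. If $Z'$ is an independent copy of $Z$, then
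\[
\E\chi(G)^2=\E e^{\langle Z,Z'\rangle}=\E\exp\Big(\eta^2\Big(\sum_i\theta_i\epsilon_i\Big)^2\Big)\le(1-2\eta^2)^{-1/2}.
\]
The inequality holds because $\sum_i\theta_i^2=1$, so that the even moments of $\sum_i\theta_i\epsilon_i$ are at most those of a standard Gaussian. The remainder $\chi_2=\chi(G)-1-\eta\langle\Theta,G\rangle$ therefore has mean zero and satisfies
\[
\E\chi_2^2=\E\chi(G)^2-1-\eta^2\le4\eta^4 .
\]
For $f\in\mathcal F$, the rank condition and~\eqref{eq:V} give
\[
1\ge\E f(G+Z)-\E f(G)=\eta\langle\E[f(G)G],\Theta\rangle+\E[f(G)\chi_2]
\ge\eta\langle\E[f(G)G],\Theta\rangle-2\eta^2\sqrt V .
\]
Taking the supremum over $f$ and $\Theta$, we get
\[
\eta B\le1+2\eta^2\big(1+B\sqrt{2\log\Lambda}\big).
\]
The choice $\eta=1/(4\sqrt{2\log\Lambda})$ gives $\eta B/2\le17/16$, hence $B\le13\sqrt{\log\Lambda}$. Thus $V\le400\log^2\Lambda$, and~\eqref{eq:V} completes the proof. \qed

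\section{Proof of Proposition~\ref{prop:span}}\label{app:span}

For $X\in\Mat$, define a norm on $\R^L$ by
\[
N_X(v)=\max_i\ s^{-\delta(X,\Omega_i)}\,|\langle u_i,v\rangle| .
\]
Both factors are at most $1$ when $|v|=1$. It therefore suffices to find $\mathcal G$ such that $N_X(v)>s^{-h}$ for all $X\in\mathcal G$ and all unit vectors $v$.

For $v\ne0$, put $f_v(X)=\log N_X(v)$. The function $f_v/\log s$ is $1$-Lipschitz for $\delta$, so it satisfies~\eqref{eq:adm}. In particular, the oscillation of $f_v$ is at most $s\log s$. Put $K=200\cdot13^2\log^4s$. By Theorem~\ref{thm:conc},
\begin{equation}\label{eq:K}
\E e^{a\xi}\le e^{a\E\xi+a^2K}\qquad(a\in\R)
\end{equation}
whenever $\xi=f_v(X_0+\sigma G)$ with $G\sim\gamma$ and $0\le\sigma\le1$. The same holds for averages of such functions of $G$ over $X_0$, since~\eqref{eq:adm} is preserved by averaging.

For $0\le\alpha<1$, let
\[
\phi_\alpha(X,v)=\E f_v\big(\alpha X+\sqrt{1-\alpha^2}\,G\big).
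\]
Isotropy bounds $\phi_0$ from below. We will transfer that bound to $\alpha$ close to $1$ in $O(\log s)$ steps. Let $q$ be the least integer with
\begin{equation}\label{eq:q}
2^q\ge4L^4e^{16K}.
\end{equation}
Then $\log^4s\le q\le C(\log L+\log^4s)$ and $3K+\frac12\log(2L)\le q/4$.

\smallskip
$\bullet$ \textbf{An extrapolation formula.} For $j=1,\dots,q$, set
\[
\theta_j=\frac{q+j}{64q}\in\Big[\frac1{64},\frac1{32}\Big],\qquad
b_j=\prod_{1\le l\le q,\ l\ne j}\frac{q+l}{l-j}.
\]
The $b_j$ are the Lagrange coefficients for evaluation at $0$ from the nodes $\theta_j$. So $\sum_jb_j=1$, and $\sum_jb_j\theta_j^a=0$ for $1\le a<q$. Moreover,
\[
|b_j|=\frac q{q+j}\binom{2q}q\binom{q-1}{j-1},\qquad\text{so}\qquad\sum_j|b_j|\le8^q .
\]
Hence $|\sum_jb_j\theta_j^a|\le4^{-q}$ for $a\ge q$. The Ornstein--Uhlenbeck operator $T_\theta g(X)=\E g(\theta X+\sqrt{1-\theta^2}G)$ multiplies the Hermite component of degree $a$ by $\theta^a$. Consequently,
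\begin{equation}\label{eq:extrap}
\Big\|\sum_jb_jT_{\theta_j}g-\int g\,d\gamma\Big\|_{L^2(\gamma)}\le4^{-q}\|g\|_{L^2(\gamma)} .
\end{equation}

\smallskip
$\bullet$ \textbf{One scale, for all $v$ simultaneously.} By John's theorem there are positive definite matrices $M(X)$ with
\[
v^\T M(X)v\le N_X(v)^2\le L\,v^\T M(X)v .
\]
We take $M(X)$ to define the ellipsoid of least volume containing the unit ball of $N_X$. It then depends continuously on $X$.

Fix $\alpha\in[0,1)$. Let $Z,X',G$ be independent with law $\gamma$, put $\theta_0=0$, and set
\[
X=\sqrt\alpha\,Z+\sqrt{1-\alpha}\,X',\qquad
Y_j=\sqrt\alpha\,Z+\sqrt{1-\alpha}\,\Big(\theta_jX'+\sqrt{1-\theta_j^2}\,G\Big)\quad(0\le j\le q).
\]
Both $X$ and $Y_j$ have law $\gamma$, and their correlation is
\[
\alpha_j=\alpha+(1-\alpha)\theta_j .
\]
Condition on $Z$ and put $\bar M=\E[M(Y_0)\mid Z]$. Choose a basis $e_1,\dots,e_L$ that is orthonormal for $\bar M$, and write all quadratic forms in this basis. By~\eqref{eq:K} and Jensen's inequality,
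\[
\E[N_{Y_0}(e_i)^4\mid Z]\le e^{16K}\,\E[N_{Y_0}(e_i)^2\mid Z]^2\le e^{16K}L^2 .
\]
Since $|M(Y_0)|\le\Tr M(Y_0)\le\sum_iN_{Y_0}(e_i)^2$, it follows that $\E[|M(Y_0)|^2\mid Z]\le L^4e^{16K}$.

Apply~\eqref{eq:extrap} to the entries of the function $X'\mapsto M(\sqrt\alpha Z+\sqrt{1-\alpha}X')$. By Chebyshev's inequality and~\eqref{eq:q},
\begin{equation}\label{eq:loewner}
\sum_{j=1}^qb_j\,\E[M(Y_j)\mid Z,X']\succeq\tfrac12\bar M
\end{equation}
except with probability at most $4\cdot16^{-q}L^4e^{16K}\le8^{-q}$. Let $\mathcal B_\alpha$ be the event that~\eqref{eq:loewner} fails. Outside $\mathcal B_\alpha$, we have for every $v$
\[
\E[N_{Y_0}(v)^2\mid Z]\le2L\,8^q\max_{1\le j\le q}\E[N_{Y_j}(v)^2\mid Z,X'].
\]
Put $\xi_j=\E[f_v(Y_j)\mid Z,X']$. Use Jensen's inequality on the left and~\eqref{eq:K} on the right. Outside $\mathcal B_\alpha$, this gives for every $v\neq0$
\begin{equation}\label{eq:xi}
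\xi_0\le\max_{1\le j\le q}\xi_j+2K+\tfrac12\log(2L\,8^q).
\end{equation}

\smallskip
$\bullet$ \textbf{Averaging out $Z$.} Given $X$, we can write $Z=\sqrt\alpha X+\sqrt{1-\alpha}\,G'$ with $G'\sim\gamma$. This defines conditional expectations for every value of $X$. Call $X$ \emph{good for $\alpha$} if $\Prob(\mathcal B_\alpha\mid X)\le2^{-q}$. This condition does not involve $v$. By Markov's inequality, it fails on a set of measure at most $4^{-q}$.

Fix a good $X$ and any $v\ne0$. We have $\E[\xi_j\mid X]=\phi_{\alpha_j}(X,v)$. Also
\[
Y_j=\theta_jX+(1-\theta_j)\sqrt\alpha\,Z+\sqrt{(1-\alpha)(1-\theta_j^2)}\,G .
\]
So $\xi_j$, as a function of $G'$, is an average of the kind allowed in~\eqref{eq:K}. Therefore
\[
\E\Big[\max_{1\le j\le q}\big(\xi_j-\phi_{\alpha_j}(X,v)\big)\Bigm|X\Big]
\le\log\sum_{j=1}^q\E\big[e^{\xi_j-\phi_{\alpha_j}(X,v)}\bigm|X\big]\le\log q+K .
\]
Now average~\eqref{eq:xi} over $G'$. By the bound on the oscillation of $f_v$, the event $\mathcal B_\alpha$ contributes at most $2^{-q}s\log s\le1$. The total loss is at most $3K+\frac12\log(2L8^q)+\log q+1\le3q$. We conclude that, if $X$ is good for $\alpha$,
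\begin{equation}\label{eq:step}
\phi_\alpha(X,v)\le\max_{1\le j\le q}\phi_{\alpha_j}(X,v)+3q\qquad\text{for all }v\ne0 .
\end{equation}

\smallskip
$\bullet$ \textbf{Iteration.} Let $J=\lceil1920\log s\rceil$. Starting from $\alpha=0$, at most $q^J$ values can be reached by fewer than $J$ moves of the form $\alpha\mapsto\alpha_j$ with $1\le j\le q$. Let $\mathcal G$ be the set of $X\in\Omega$ that are good for all these values. Since $q\ge\log^4s$ and $s$ is large, $q^J\le e^q$. Hence
\[
\gamma(\mathcal G)\ge3/4-(e/4)^q\ge2/3 .
\]

Let $X\in\mathcal G$ and $|v|=1$. For $Y\in\Omega_i$ we have $N_Y(v)\ge|\langle u_i,v\rangle|$. So~\eqref{eq:iso} gives $\E N_G(v)^2\ge1/(2L)$, and~\eqref{eq:K} gives
\[
\phi_0(X,v)\ge-\tfrac12\log(2L)-2K\ge-q .
\]
Applying~\eqref{eq:step} $J$ times, we find $\alpha$ with
\[
1-\alpha\le(63/64)^J\le s^{-30}\qquad\text{and}\qquad\phi_\alpha(X,v)\ge-q-3qJ .
\]
Since $|X|<2s$, we have $\E|\alpha X+\sqrt{1-\alpha^2}G-X|\le4s\sqrt{1-\alpha}\le4s^{-14}$. The Euclidean Lipschitz constant of $f_v$ is at most $s^{13}\log s$. Thus
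\[
\log N_X(v)\ge-q-3qJ-1>-h\log s,
\]
provided that $C_1$ is large enough. \qed

\section{Proof of Proposition~\ref{prop:smooth}}\label{app:smooth}

$\bullet$ \textbf{Matching power sums.} Put $\eta=2s^{-3}$, and write $\pi_p(a)=\sum_ja_j^p$. We first find $a,a'\in[-1,1]^r$ with
\begin{equation}\label{eq:power}
\pi_1(a)=\pi_1(a')+\eta,\qquad\pi_p(a)=\pi_p(a')\quad(2\le p\le r).
\end{equation}
Let $T$ be the Chebyshev polynomial of degree $r$, and let $a$ be the vector of its roots. Let $\widetilde T$ be the polynomial part of the Laurent series $T(x)e^{\eta/x}$. Then
\[
\widetilde T=\sum_{j\ge0}\frac{\eta^j}{j!}\,\partial^jT,\qquad\text{where}\quad(\partial g)(x)=\frac{g(x)-g(0)}x .
\]
For polynomials of degree at most $r$, the mean value theorem and the Markov brothers' inequality give $\|\partial g\|\le r^2\|g\|$ in the supremum norm on $[-1,1]$. Hence $\|\widetilde T-T\|\le e^{\eta r^2}-1<1$. The polynomial $T$ takes the values $\pm1$ alternately at $r+1$ points of $[-1,1]$. So $\widetilde T$ has $r$ roots in $[-1,1]$, and we let $a'$ be the vector of these roots. As $x\to\infty$, we have $\widetilde T(x)=T(x)e^{\eta/x}+O(1/x)$, and therefore
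\[
\sum_{p\ge1}\frac{\pi_p(a)-\pi_p(a')}{p\,x^p}=\log\frac{\widetilde T(x)}{T(x)}=\frac\eta x+O(x^{-r-1}).
\]
This is~\eqref{eq:power}.

\smallskip
$\bullet$ \textbf{Characteristic functions.} Let $g_1,\dots,g_{3r}$ be independent standard Gaussian vectors in $\R^s$, and set
\[
V_a=\frac12\sum_{j=1}^ra_j\,g_jg_j^\T+\frac{s^2}2\sum_{j=r+1}^{3r}g_jg_j^\T .
\]
Let $\theta_1,\dots,\theta_s$ be the eigenvalues of $(\Theta+\Theta^\T)/2$. With principal branches,
\[
\E e^{\mathrm i\langle\Theta,V_a\rangle}=\prod_{l=1}^s\Big[(1-\mathrm is^2\theta_l)^{-r}\prod_{j=1}^r(1-\mathrm ia_j\theta_l)^{-1/2}\Big],
\]
and every factor has modulus at most $1$. We claim that
\begin{equation}\label{eq:char}
\big|\E e^{\mathrm i\langle\Theta,V_a\rangle}-\E e^{\mathrm i\langle\Theta,\,s^{-3}\Id+V_{a'}\rangle}\big|\le2s^{-r}.
\end{equation}
If some $|\theta_l|$ is at least $1/s$, both terms have modulus at most $s^{-r}$. Otherwise we expand the logarithms of the factors involving $a$ and $a'$. By~\eqref{eq:power}, the terms of order $1$ cancel against the translation by $s^{-3}\Id$, and those of orders $2,\dots,r$ cancel each other. The logarithms of the two terms in~\eqref{eq:char} thus differ by
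\[
\Big|\frac12\sum_{l=1}^s\sum_{p>r}\frac{(\mathrm i\theta_l)^p}p\big(\pi_p(a)-\pi_p(a')\big)\Big|\le s\sum_{p>r}s^{-p}\le2s^{-r}.
\]
The exponential is $1$-Lipschitz on the closed left half-plane, so~\eqref{eq:char} follows.

\smallskip
$\bullet$ \textbf{Truncation.} The event that $|g_j|^2\le s^2$ for all $j$ fails with probability at most $3s\,2^{s/2}e^{-s^2/4}\le s^{-r}$. On this event, $|V_a|$ and $|V_{a'}|$ are at most $2s^5$. Conditioning on it changes each characteristic function by at most $2s^{-r}$. Let $W$ and $W'$ have the conditional laws of $s^{-8}V_a$ and $s^{-8}V_{a'}$. They have rank at most $3r$ and norm at most $2s^{-3}$. Since $s^{-8}s^{-3}=\varepsilon$, the proposition follows from~\eqref{eq:char}. \qed

\end{document}
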